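\documentclass[10pt,oneside]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Prox}{Prox}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\hQ}{\hat Q}
\newcommand{\hmm}{\hat m}
\newcommand{\hc}{\hat\chi}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\bH}{\mathbf H}
\newcommand{\se}{\mathsf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
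\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Fluctuations and Total Variation Asymptotics for Teacher-Student Convex Generalized Linear Models\\ (or: Kabashima's Replica Formula Beyond Leading Order)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a convex generalized linear model with a rotationally invariant design, Kabashima's replica formula predicts that a typical coordinate of the estimator is a proximal operator applied to a Gaussian variable. The rigorous versions of this prediction are laws of large numbers. Here we determine the joint law of the coordinates. For any fixed fraction of them smaller than one, this law is asymptotically equal, in total variation, to the i.i.d.\ replica law multiplied by an explicit likelihood ratio. For the logistic and hinge losses, the entire estimator is covered. We deduce a central limit theorem with explicit bias and variance for every square-integrable observable, including discontinuous ones such as the support size. We also show that $o(N)$ coordinates are asymptotically independent, and that this range is optimal. The loss and the penalty need be neither smooth nor strongly convex. We assume that the replica equations have a non-degenerate solution and that the problem is not a linear program. The proof is a Kac--Rice lower bound on the law of the estimator, whose total mass is shown to tend to one.
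\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
Mean-field theory replaces a high-dimensional estimator by a scalar model with a few parameters. The scalar model predicts averages over coordinates. It does not say how far these averages are from their limits, nor how many coordinates can be treated as independent samples. Both questions matter for error bars and for simultaneous inference.

We study them in the following teacher-student problem. A vector $x_0\in\R^N$ and a noise vector $\omega\in\R^M$ generate the labels $y_\mu=\varphi((Fx_0)_\mu,\omega_\mu)$, and the student computes
\begin{equation}\label{student}
\hat x\in\argmin_{x\in\R^N}\Big\{\sum_{\mu=1}^M g((Fx)_\mu,y_\mu)+\sum_{i=1}^N f(x_i)\Big\},
\end{equation}
with $f$ and $g(\cdot,y)$ convex. The design is $F=UDV^T$. The matrices $U,V$ are independent and Haar distributed on $O(M)$ and $O(N)$, and $D$ is rectangular diagonal with entries $s_j\ge0$. The dimensions diverge with $M/N\to\alpha\in(0,\infty)$, and the empirical law of the eigenvalues $\lambda_1,\dots,\lambda_N$ of $F^TF$ tends to a law $p_\lambda$.

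Kabashima \cite{Kab08} derived the scalar model for this problem by the replica method. Gerbelot, Abbara and Krzakala \cite[Theorem 1]{GAK23} showed that it gives the limit of $N^{-1}\sum_i\phi(x_{0,i},\hat x_i)$. Their theorem holds for a class of analytic test functions. Unless the problem is sufficiently strongly convex, it assumes that such averages converge. Our aim is to replace this limit by a description of the law of $\hat x$ itself.

\subsection{Main contributions}
\begin{itemize}[noitemsep,topsep=0pt,leftmargin=*]
\item We compute, up to a vanishing error in total variation, the joint law of a positive fraction of the coordinates of the primal and dual solutions of \eqref{student} (Theorem \ref{th:tv}). It is the replica product law tilted by the exponential of a quadratic form in finitely many averages.
\item We prove a central limit theorem around Kabashima's formula for every square-integrable observable (Theorem \ref{th:clt}). The formula therefore holds with error $O_{\PP}(N^{-1/2})$. No strong convexity, analytic approximation or concentration assumption is used.
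\item We show that any $o(N)$ coordinates are i.i.d.\ up to a vanishing error in total variation, that this fails for a positive fraction, and that the largest effective noise behaves like the maximum of $N$ independent Gaussians (Corollaries \ref{cor:chaos} and \ref{cor:max}).
\item The method does not analyze an algorithm. It evaluates a Kac--Rice density for Haar matrices up to a factor $1+o(1)$, and only near the replica prediction.
\end{itemize}

\subsection{Related work}
For rotationally invariant designs, most rigorous results rest on vector approximate message passing and its multilayer version, MLVAMP \cite{RSF19,FRS18}. The square loss was treated in \cite{GAK20} and general losses in \cite{GAK23}. For the square loss, Li and Sur \cite{LS23} removed the need for a large ridge term and developed a debiasing theory. Tan, Yang and Rush \cite{TYR26} cover general convex penalties with an arbitrarily small ridge term. Further work concerns structured designs \cite{DSL24}, optimal estimation \cite{ZJVM26} and the state evolution of non-convex problems \cite{LAP26}. These results describe limiting empirical laws or finitely many coordinates.

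More is known for independent samples. Gaussian designs admit non-asymptotic bounds \cite{MM21} and asymptotic normality of individual coordinates \cite{SC19,BZ23}. Louart \cite{Lou26} proves a central limit theorem for linear functionals, with a smooth loss and a quadratic penalty. We know of no central limit theorem for nonlinear averages, and no total variation approximation, for problem \eqref{student} with a general rotationally invariant design.

Our proof borrows several ideas. The Kac--Rice formula was applied to empirical risks with Gaussian data in \cite{MBB20,AMS25}, at the exponential scale. Asgari, Montanari and Saeed \cite{AMS25} show that it is tight at that scale for convex problems. Replacing a Haar average of determinants by an integral over one complex number is the colour-flavour transformation \cite{Zir96,FK07}; the underlying identity for minors is also the basis of finite free convolution \cite{MSS22}. The cancellation between a Jacobian and a Gaussian determinant is familiar from supersymmetric counts of solutions \cite{Kur91}. Our stability condition is that of de Almeida and Thouless, studied for this model in \cite{TK22}. Finally, the form of Theorem \ref{th:tv} is modelled on the conditional limit theorems of Diaconis and Freedman \cite{DF88}.

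\section{Background on the MLVAMP fixed point}\label{sec:back}

\subsection{Variable splitting}
A \emph{primal-dual solution} of \eqref{student} is a pair $(\hat x,\hat u)$ such that
\[
\hat u\in\partial g(\hat z,y),\qquad \hat v\in\partial f(\hat x),\qquad\text{where }\hat z=F\hat x,\quad \hat v=-F^T\hat u .
\]
We split these conditions as in MLVAMP \cite{FRS18}, with the parameter names of \cite{TK22,GAK23}.

There are two \emph{edges} $e\in\{x,z\}$, and each has two \emph{ports} $1e$ and $2e$. The ports $1x,1z$ are \emph{outer} and the ports $2x,2z$ are \emph{inner}. We write $\bar p$ for the other port on the edge of $p$. A quantity attached to an edge may also be indexed by its ports. Put
\[
(n_x,\alpha_x,O_x,\rho_x)=(N,1,V,\E x_{0,1}^2),\qquad (n_z,\alpha_z,O_z,\rho_z)=(M,\alpha,U,\rho_x\E_{p_\lambda}[\lambda]/\alpha).
\]
Given vectors $x_0,\tilde x_0\in\R^N$ and $z_0,\omega\in\R^M$, let $y=\varphi(z_0,\omega)$ and
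\[
r^0_{1x}=x_0,\qquad r^0_{2x}=\tilde x_0,\qquad r^0_{2z}=D\tilde x_0,\qquad r^0_{1z}=z_0.
\]
In the actual model, $\tilde x_0=V^Tx_0$ and $z_0=Fx_0$.

Fix twelve parameters $\hQ_p,\hmm_p,\hc_p$ and let $\chi_e=(\hQ_{1e}+\hQ_{2e})^{-1}$. Given fields $\zeta_p\in\R^{n_p}$, define $r_p,v_p\in\R^{n_p}$ by
\begin{equation}\label{split}
\begin{gathered}
\hQ_pr_p+v_p=\hmm_pr_p^0+\zeta_p\quad\text{for all }p,\\
v_{1x}\in\partial f(r_{1x}),\qquad v_{1z}\in\partial g(r_{1z},y),\qquad r_{2z}=Dr_{2x},\qquad v_{2x}=-D^Tv_{2z}.
\end{gathered}
\end{equation}
Thus $r_{1x}=\Prox_{f/\hQ_{1x}}((\hmm_{1x}x_0+\zeta_{1x})/\hQ_{1x})$, and likewise for $r_{1z}$. We write $\eta'_p\in[0,1]$ for the derivative of the proximal operator at an outer port. At the inner ports,
\[
r_{2x}=(\hQ_{2x}\Id+\hQ_{2z}D^TD)^{-1}\big(\hmm_{2x}\tilde x_0+\zeta_{2x}+D^T(\hmm_{2z}D\tilde x_0+\zeta_{2z})\big).
\]
The outgoing messages are
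\begin{equation}\label{message}
\Psi_p=\hQ_{\bar p}r_p-v_p-\hmm_{\bar p}r^0_p=r_p/\chi_p-(\hmm_p+\hmm_{\bar p})r^0_p-\zeta_p .
\end{equation}

\subsection{The replica measure and its fixed point equations}
Write $\zeta_p=\sqrt{\hc_p}\,\xi_p$. Under the \emph{replica measure} $\QQ$, all coordinates of $x_0,\omega,\tilde x_0,z_0$ and of the $\xi_p$ are independent. The vectors $x_0$ and $\omega$ keep their laws, and
\[
\tilde x_{0,j}\sim\mathcal N(0,\rho_x),\qquad z_{0,\mu}\sim\mathcal N(0,\rho_z),\qquad \xi_{p,i}\sim\mathcal N(0,1).
\]
We group these variables into independent \emph{sites}:
\begin{itemize}[noitemsep,topsep=2pt]
\item the \emph{penalty site} $i\le N$ carries $(x_{0,i},\xi_{1x,i})$;
\item the \emph{loss site} $\mu\le M$ carries $(z_{0,\mu},\omega_\mu,\xi_{1z,\mu})$;
\item the \emph{spectral site} $j\le\max(M,N)$ carries those of $\tilde x_{0,j},\xi_{2x,j},\xi_{2z,j}$ that exist.
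\end{itemize}
Each coordinate of $r_p,v_p,\Psi_p$ depends only on its own site and is Lipschitz in the fields. For a quantity $a$ defined site by site, let $\av a=\lim_N N^{-1}\sum_i\E_\QQ a_i$. This is an integral against a finite measure, the \emph{limiting site measure}. Kabashima's equations are
\begin{equation}\label{fixed}
\av{\partial\Psi_p/\partial\zeta_p}=0,\qquad \av{r_p^0\Psi_p}=0,\qquad \av{\Psi_p^2}=\alpha_p\hc_{\bar p}\qquad\text{for all }p.
\end{equation}
Inserting \eqref{message} and integrating by parts gives the twelve equations of \cite[Theorem 1]{GAK23}.

\section{Main result}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(\alph*),noitemsep]
\item The functions $f$ and $g(\cdot,y)$ are proper, closed and convex on $\R$, and $g,\varphi$ are Borel.
\item The vectors $x_0$ and $\omega$ have i.i.d.\ entries with fixed laws, and $x_0,\omega,U,V$ are independent. Moreover $0<\E x_{0,1}^4<\infty$ and $\E_\QQ|\Prox_{g(\cdot,y_1)}(0)|^4<\infty$.
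\item The matrix $D$ is deterministic, the $\lambda_j$ lie in a fixed compact interval, and $p_\lambda\ne\delta_0$.
\item Equations \eqref{fixed} have a solution with $\hQ_{1e},\hc_{1e}>0$ and $\hQ_{2e},\hc_{2e}\ge0$ for both edges, and with $\hQ_{2x}+\lambda\hQ_{2z}>0$ on that interval. We fix such a solution.
\item For at least one outer port $p$, we have $\QQ(0<\eta_p'<1)>0$.
\item We have $M/N=\alpha+O(N^{-1/2})$, and $N^{-1}\sum_jh(\lambda_j)=\E_{p_\lambda}h+O(N^{-1/2})$ for the four functions $h(\lambda)=\lambda^k(\hQ_{2x}+\lambda\hQ_{2z})^{-2}$, $0\le k\le3$.
\end{enumerate}
\end{assumption}

Compared with \cite[Assumption 1]{GAK23}, we drop coercivity, the bound on $\|\hat x\|$, the assumed convergence of averages, the growth condition on subgradients and the analytic approximation. We keep the existence of a solution of \eqref{fixed}, but not its uniqueness. The fourth moments and the rate (f) keep the fluctuations at the scale $N^{-1/2}$. Condition (e) holds as soon as $f$, or $g(\cdot,y)$ with positive probability, has a positive continuous second derivative on some interval.

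Two kinds of problems are not covered. Condition (e) excludes linear programs, such as the hinge loss with a pure $\ell_1$ penalty. Condition (d) excludes a vanishing effective noise, as in exact recovery or a ridge penalty with orthonormal rows. Also, our limits hold in law or in probability, whereas those of \cite{GAK23} are almost sure.

We now define the quantities that enter the likelihood ratio. Let $\psi_p=\Psi_p/\sqrt{\hc_{\bar p}}$. It can happen that $\hc_{2e}=0$, for instance with a ridge penalty. Then $\Psi_{1e}$ vanishes identically in the field, outside a null set of teacher values that we discard. In that case we let $\psi_{1e}$ be an auxiliary standard Gaussian vector, independent of everything else both in the model and under $\QQ$, and we add its coordinates to the sites of port $1e$. Define the $n_e\times3$ matrices
\[
Y_{1e}=\big[r^0_{1e}/\sqrt{\rho_e},\ \xi_{1e},\ \psi_{1e}\big],\qquad
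Y_{2e}=\big[r^0_{2e}/\sqrt{\rho_e},\ \psi_{2e},\ \xi_{2e}\big],
\]
and the Jacobian $\cA$ with blocks $\cA_{pq}=\partial\psi_p/\partial\xi_q$. These blocks are diagonal and bounded. They vanish unless $p=q$ or both ports are inner. Inside brackets, $\cA_{pq}$ stands for a diagonal entry and $Y_p$ for a row, written as a vector of $\R^3$. Equations \eqref{fixed} give
\begin{equation}\label{ortho}
\av{Y_pY_p^T}=\alpha_p\Id_3,\qquad\av{\cA_{pp}}=0 .
\end{equation}
The fluctuations of these averages form a vector $X\in\R^{28}$:
\[
X=(\Delta_p,\sigma_p)_p,\qquad \Delta_p=\frac{Y_p^TY_p-n_p\Id_3}{\sqrt N},\qquad\sigma_p=\frac{\tr\cA_{pp}}{\sqrt N}.
\]
Its mean $b_N=\E_\QQ X$ is bounded by (f), and tends to zero if the errors in (f) are $o(N^{-1/2})$. For a set $I$ of sites, let $X_I$ be the centered contribution of these sites to $X$, and let $\Sigma_I$ be its limiting covariance under $\QQ$. We write $\Sigma$ when $I$ contains all sites.

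Define symmetric $4\times4$ matrices by $\kappa_{pq}=\av{\cA_{pq}\cA_{qp}}$ and $(\Pi_\alpha)_{pq}=\alpha_p\one\{q=\bar p\}$. Every linear form in $X$ can be written as $\ell(X)=\sum_p[\frac12\tr(B_p\Delta_p)+\beta_p\sigma_p]$ with $B_p$ symmetric. We define symmetric $28\times28$ matrices $\Omega$ and $\bH$ by
\begin{equation}\label{defH}
\ell^T\Omega\,\ell=\sum_e\frac{\alpha_e}2\tr\big[(B_{1e}+B_{2e})^2\big]+\beta^T(\kappa-\Pi_\alpha)\beta,\qquad \bH=\Omega-\Sigma .
\end{equation}
All their entries are single-site expectations.

Finally, a primal-dual solution determines the effective noises
\[
\hat\xi_{1x}=\frac{\hQ_{1x}\hat x+\hat v-\hmm_{1x}x_0}{\sqrt{\hc_{1x}}},\qquad
\hat\xi_{1z}=\frac{\hQ_{1z}\hat z+\hat u-\hmm_{1z}Fx_0}{\sqrt{\hc_{1z}}} .
\]
Conversely, $(\hat x,\hat v,\hat z,\hat u)$ is the value of $(r_{1x},v_{1x},r_{1z},v_{1z})$ at these noises. For a set $I$ of penalty and loss sites, $w_I$ denotes the variables they carry, and $\hat w_I$ their values in the actual model.

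We call the loss \emph{non-conic} if, with positive $\QQ$-probability, no nonzero polynomial of degree at most two vanishes on the graph of $\partial g(\cdot,y_1)$.

\begin{theorem}[Law of the estimator]\label{th:tv}
Under Assumption \ref{ass}, problem \eqref{student} has a unique minimizer and a unique primal-dual solution with probability tending to one. Let $I$ be a deterministic set of $(\theta_x+o(1))N$ penalty sites and $(\theta_z+o(1))M$ loss sites, with $\theta_x,\theta_z\in[0,1)$. If the loss is non-conic, $\theta_x=1$ is also allowed. Then $\bH$ and $\bH+\Sigma_I$ are invertible, and with
\[
\cL_I(x)=\Big|\frac{\det\bH}{\det(\bH+\Sigma_I)}\Big|^{1/2}\exp\Big(\frac12x^T(\bH+\Sigma_I)^{-1}x\Big)
\]
we have
\begin{equation}\label{tv}
\lim_{L\to\infty}\limsup_{N\to\infty}\ \sup_{A}\Big|\PP(\hat w_I\in A)-\E_\QQ\big[\one_A(w_I)\min\{L,\cL_I(b_N+X_I)\}\big]\Big|=0,
\end{equation}
where $A$ ranges over Borel sets. In particular, the law of $\hat w_I$ and the replica law of $w_I$ are mutually contiguous.
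\end{theorem}

The truncation at $L$ is needed only because $\cL_I$ may fail to be integrable at finite $N$.

Now let $\phi_x(x_0,r_{1x},v_{1x})$ and $\phi_z(z_0,y,r_{1z},v_{1z})$ be Borel functions of one site, square-integrable under $\QQ$. Set
\[
\hat T=\frac1{\sqrt N}\sum_{i=1}^N\big[\phi_x(x_{0,i},\hat x_i,\hat v_i)-\E_\QQ\phi_x\big]
+\frac1{\sqrt N}\sum_{\mu=1}^M\big[\phi_z((Fx_0)_\mu,y_\mu,\hat z_\mu,\hat u_\mu)-\E_\QQ\phi_z\big].
\]
Let $T$ be the same statistic under $\QQ$. Put $\nu_\phi=\lim\mathrm{Var}_\QQ(T)$ and $C_\phi=\lim\mathrm{Cov}_\QQ(X,T)$.

\begin{theorem}[Central limit theorem]\label{th:clt}
Under Assumption \ref{ass},
\[
\hat T-C_\phi^T\bH^{-1}b_N\ \longrightarrow\ \mathcal N\big(0,\ \nu_\phi+C_\phi^T\bH^{-1}C_\phi\big)\qquad\text{in law}.
\]
\end{theorem}

The term $\nu_\phi$ is the variance for independent coordinates, and the second term is the effect of their correlations. The following consequence is immediate.

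\begin{corollary}[The Kabashima formula with a rate]\label{cor:kab}
Under Assumption \ref{ass}, for every Borel $\phi$ with $\E_\QQ\phi(x_0,r_{1x})^2<\infty$,
\[
\frac1N\sum_{i=1}^N\phi(x_{0,i},\hat x_i)=\E_\QQ\,\phi\Big(x_0,\Prox_{f/\hQ_{1x}}\Big(\frac{\hmm_{1x}x_0+\sqrt{\hc_{1x}}\,\xi_{1x}}{\hQ_{1x}}\Big)\Big)+O_\PP(N^{-1/2}).
\]
The analogous statement holds for $\hat z$.
\end{corollary}

\begin{corollary}[Range of independence]\label{cor:chaos}
Under Assumption \ref{ass}, the total variation distance between the law of $\hat w_I$ and the replica law of $w_I$ tends to zero if $|I|=o(N)$. It stays bounded away from zero if $\theta_x=\theta_z\in(0,1)$.
\end{corollary}

\begin{corollary}[Extreme coordinates]\label{cor:max}
Under Assumption \ref{ass}, if $N\,\PP(|\mathcal N(0,1)|>a_N)\to t\in(0,\infty)$, then $\PP(\|\hat\xi_{1x}\|_\infty\le a_N)\to e^{-t}$.
\end{corollary}

Theorem \ref{th:clt} and the last two corollaries are derived from Theorem \ref{th:tv} in appendix \ref{app:cor}.

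\section{Examples}
Throughout this section we suppose that Assumption \ref{ass} holds.

\subsection{Reconstruction errors}
The functions $x_0^2$, $x_0r_{1x}$ and $r_{1x}^2$ are square-integrable by (b). By linearity, Theorem \ref{th:clt} gives the joint Gaussian fluctuations of the two squared norms and of the overlap. Those of the mean squared error follow, as do those of the cosine of the reconstruction angle when $\E_\QQ r_{1x}^2>0$.

A random $D$, independent of the rest, is handled by conditioning. Suppose that $M=\alpha N+o(\sqrt N)$. Then $b_N\to0$ for row-orthogonal designs. The same holds in probability for i.i.d.\ Gaussian designs, whose analytic spectral averages fluctuate at order $1/N$ \cite{BS04}. For i.i.d.\ singular values, $C_\phi^T\bH^{-1}b_N$ is an additional, asymptotically independent, Gaussian term.

\subsection{Sparse logistic regression}
The logistic loss satisfies (e). It is non-conic because its derivative is not algebraic. The hinge loss is also non-conic, because the graph of its subdifferential contains pieces of three distinct lines. Theorem \ref{th:tv} therefore gives the law of the whole vector $\hat x$ for $\ell_1$-penalized logistic regression, and for the support vector classifier with a ridge or elastic net penalty.

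With indicators as observables, Theorem \ref{th:clt} applies to the support size, the number of false discoveries and the number of training errors. If $\hmm_{1x}\neq0$, Corollary \ref{cor:max} shows that the intervals with centers $(\hQ_{1x}\hat x_i+\hat v_i)/\hmm_{1x}$ and half-width $a_N\sqrt{\hc_{1x}}/|\hmm_{1x}|$ cover all the $x_{0,i}$ at once, with limiting probability $e^{-t}$.

\section{Proof of Theorem \ref{th:tv}}
The proof has three parts:
\begin{enumerate}[label=(\roman*),nosep]
\item write the estimator as the zero of a random map on the space of site variables;
\item bound its law from below by a Kac--Rice formula, in the region where $X$ is bounded;
\item show that the total mass of this lower bound tends to one.
\end{enumerate}
Part (iii) turns the lower bound into an equality and makes any global estimate unnecessary.

Let $w$ denote all site variables. Define $\cO$ by $(\cO\psi)_{1e}=O_e\psi_{2e}$ and $(\cO\psi)_{2e}=O_e^T\psi_{1e}$, and set
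\[
\Phi(w)=(Y_{1e}-O_eY_{2e})_{e},\qquad \cD=\det(\Id-\cO\cA).
\]
The first columns of $\Phi=0$ say that $\tilde x_0=V^Tx_0$ and $z_0=Fx_0$. The other columns say that $\xi=\cO\psi(\xi)$.

\begin{lemma}[Zeros of $\Phi$]\label{lem:zero}
When all variables other than $\xi$ are fixed, every level set of $\xi\mapsto\xi-\cO\psi(\xi)$ is convex. Given $x_0,\omega$ and the auxiliary vectors, the zeros of $\Phi$ are in bijection with the primal-dual solutions.
\end{lemma}
\begin{proof}See appendix \ref{app:stab}.\end{proof}

Let $\cU$ be the event that there is exactly one primal-dual solution, and let $\hat w$ be the corresponding zero. On $\cU$ the minimizer is unique, since every minimizer forms a primal-dual solution with $\hat u$.

Define a linear map $\cR$ on families $a=(a_p)_p$ of vectors of $\R^3$ by
\[
(\cR a)_{\bar p}=a_{\bar p}-\alpha_p^{-1}\sum_q\av{\cA_{pq}Y_pY_q^T}a_q .
\]

\begin{lemma}[Stability]\label{lem:stab}
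There are $\gamma_p>0$ such that
\begin{equation}\label{AT}
\sum_q\av{\cA_{pq}^2}\gamma_q<\alpha_p\gamma_{\bar p}\qquad\text{for all }p.
\end{equation}
For every nonzero $\tau\in\mathbb C^4$,
\begin{equation}\label{AT2}
\sum_{p,q}|\kappa_{pq}\tau_p\tau_q|<\sum_p\alpha_p\frac{\gamma_{\bar p}}{\gamma_p}|\tau_p|^2 .
\end{equation}
The maps $\kappa-\Pi_\alpha$ and $\cR$ are invertible.
\end{lemma}
\begin{proof}See appendix \ref{app:stab}.\end{proof}

Fix $L$ and a sequence $\epsilon_N\to0$. Let $\mathcal G_N$ be the set of $w$ such that $|X|\le L$ and the empirical versions of $\av{\cA_{pq}^2}$, $\av{\cA_{pq}\cA_{qp}}$ and $\av{\cA_{pq}Y_pY_q^T}$ are within $\epsilon_N$ of these limits. Put
\[
\cM(\sigma)=\Big|\frac{\det\Pi_\alpha}{\det(\kappa-\Pi_\alpha)}\Big|^{1/2}\exp\Big(\frac12\sigma^T(\kappa-\Pi_\alpha)^{-1}\sigma\Big).
\]

\begin{lemma}[Expected Jacobian]\label{lem:det}
Uniformly over $w\in\mathcal G_N$ and over matrices $Y_e'$ with $Y_e'^TY_e'=Y_{2e}^TY_{2e}$ and $\|Y_e'-Y_{1e}\|_F\le1$,
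\[
\E_{U,V}\big[\cD\ \big|\ O_eY_{2e}=Y_e'\text{ for }e=x,z\big]=\det\cR\cdot\cM(\sigma)+o(1).
\]
\end{lemma}
\begin{proof}See section \ref{sec:det}.\end{proof}

At a zero of $\Phi$, the two Gram matrices on each edge agree. We therefore introduce
\[
\Gamma X=(\Delta_{1e}-\Delta_{2e})_e\in\R^{12},\qquad S=\Big(\frac{\Delta_{1e}+\Delta_{2e}}2\Big)_e,\qquad
\varpi(X)=\frac{|\det\cR|\,\cM(\sigma)}{\mathsf p(S)},
\]
where $\mathsf p$ is the probability density proportional to $\exp(-\sum_e\tr S_e^2/4\alpha_e)$. Symmetric matrices are coordinatized by their upper entries. Call a compact set of configurations \emph{regular} if $\psi$ is differentiable in $\xi$ at each of its points and the restrictions of $Y_p$ and $\cA$ to it are continuous. By the theorems of Rademacher and Lusin, every Borel set contains regular compact sets of nearly the same $\QQ$-measure.

\begin{lemma}[Kac--Rice bound]\label{lem:KR}
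There are probability densities $k_N$ on $\R^{12}$ such that, uniformly over regular compact sets $K\subset\mathcal G_N$,
\[
\PP(\cU,\ \hat w\in K)\ge(1-o(1))\liminf_{\epsilon\to0}\E_\QQ\big[\one_K\,\varpi(X)\,\epsilon^{-12}k_N(\Gamma X/\epsilon)\big].
\]
\end{lemma}
\begin{proof}See appendix \ref{app:KR}.\end{proof}

The constraint $\Gamma X=0$ will be absorbed by a small fraction of unobserved sites. Let $\delta=1/m$ with $m$ an integer. A \emph{$\delta$-block} consists of $\lfloor\delta M\rfloor$ loss sites, of every $m$-th spectral site in the order of decreasing singular values, and of $\lfloor\delta N\rfloor$ penalty sites. When $\theta_x=1$ we leave out the penalty sites. The limiting covariance of a $\delta$-block is $\delta\Sigma^\circ$, where $\Sigma^\circ$ does not depend on $\delta$.

\begin{lemma}[Local limit]\label{lem:LLT}
For a $\delta$-block $J$, the vector $\Gamma X_J$ converges in total variation under $\QQ$ to a non-degenerate Gaussian vector of $\R^{12}$.
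\end{lemma}
\begin{proof}See appendix \ref{app:LLT}.\end{proof}

For $Z\sim\mathcal N(x,\Sigma')$ with $\Gamma Z$ non-degenerate, define
\[
\cI(x,\Sigma')=(\text{density of }\Gamma Z\text{ at }0)\times\E[\varpi(Z)\mid\Gamma Z=0]\in(0,\infty].
\]

\begin{lemma}[Gaussian integrals]\label{lem:gauss}
The matrix $\bH$ is invertible and $b_N^T\bH^{-1}b_N=0$. If $\cI(x,\Sigma')$ is finite for one $x$, then $\Omega-\Sigma'$ is invertible and, for every $x$,
\[
\cI(x,\Sigma')=\Big|\frac{\det\bH}{\det(\Omega-\Sigma')}\Big|^{1/2}\exp\Big(\frac12x^T(\Omega-\Sigma')^{-1}x\Big).
\]
\end{lemma}
\begin{proof}See appendix \ref{app:gauss}.\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tv}]
By passing to subsequences, we may assume that $b_N\to b$. Fix a small $\delta$. Choose disjoint $\delta$-blocks $I_1,I_2$ outside $I$, and let $I_0$ contain the remaining sites. By Lindeberg's theorem, $X_I$ and $X_{I_0}$ converge in law under $\QQ$ to
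\[
Z_I\sim\mathcal N(0,\Sigma_I),\qquad Z_0\sim\mathcal N(0,\Sigma-\Sigma_I-2\delta\Sigma^\circ).
\]
Choose $\epsilon_N\to0$ so slowly that, with probability tending to one, the contribution of each of the four sets to the averages defining $\mathcal G_N$ is within $\epsilon_N/4$ of its limit. The compact sets below are taken inside these events.

\emph{Integrating out $I_1$ and $I_2$.} Let $\mathsf g_\delta$ be the limiting density in Lemma \ref{lem:LLT}. For $j=1,2$ and large $N$, Chebyshev's inequality gives a regular compact set $K_j\subset\{|X_{I_j}|\le\delta^{1/4}\}$ of probability at least $1-C\sqrt\delta$, with $C$ independent of $\delta$. By Lemma \ref{lem:LLT}, the law of $\Gamma X_{I_j}$ restricted to $K_j$ dominates a function $p_j$ with $0\le p_j\le\mathsf g_\delta$ and $\|\mathsf g_\delta-p_j\|_1\le2C\sqrt\delta$. Hence, at every point,
\[
p_1*p_2\ \ge\ \mathsf k_\delta:=\big(\mathsf g_\delta*\mathsf g_\delta-4C\sqrt\delta\,\|\mathsf g_\delta\|_\infty\big)_+ .
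\]
The function $\mathsf k_\delta$ is even, continuous and independent of $N$. By scaling, it tends weakly to the unit mass at $0$ as $\delta\to0$.

Let $A$ be a Borel set. Take regular compact sets $K_I\subset A\cap\{|X_I|\le2/\delta\}$ and $K_0\subset\{|X_{I_0}|\le2/\delta\}$ that miss only $o(1)$ of the probability of these events. The product $K_I\times K_0\times K_1\times K_2$ lies in $\mathcal G_N$ for some $L=L(\delta)$. Apply Lemma \ref{lem:KR} to it. Bound $\varpi$ from below using $\varpi_\delta(x)=\inf_{|x'|\le2\delta^{1/4}}\varpi(x+x')$, integrate over $K_1\times K_2$, and let $\epsilon\to0$. With $X'=b_N+X_I+X_{I_0}$, we obtain
\[
\PP(\cU,\ \hat w_I\in A)\ge(1-o(1))\,\E_\QQ\big[\one_{K_I}\one_{K_0}\,\varpi_\delta(X')\,\mathsf k_\delta(\Gamma X')\big].
\]

\emph{Integrating out $I_0$.} Let $h_\delta$ be continuous with $\one\{|x|\le1/\delta\}\le h_\delta(x)\le\one\{|x|\le2/\delta\}$. The convergence of $X_{I_0}$ gives, uniformly in $A$,
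\begin{equation}\label{lower}
\PP(\cU,\ \hat w_I\in A)\ge\E_\QQ[\one_A\,\Lambda_\delta(X_I)]-o(1),
\end{equation}
where $\Lambda_\delta$ is the continuous, compactly supported function
\[
\Lambda_\delta(x)=h_\delta(x)\,\E\big[h_\delta(Z_0)\,\varpi_\delta(b+x+Z_0)\,\mathsf k_\delta(\Gamma(b+x+Z_0))\big].
\]
The complement of $I$ contains a block, so $\Gamma(\Sigma-\Sigma_I)\Gamma^T$ is non-degenerate. Conditioning on $\Gamma Z_0$ and using Fatou's lemma, we get
\[
\liminf_{\delta\to0}\Lambda_\delta(x)\ge\Lambda(x):=\cI(b+x,\Sigma-\Sigma_I).
\]

\emph{Total mass.} Take for $A$ the whole space. Then \eqref{lower} gives $\E\Lambda_\delta(Z_I)\le1$, and Fatou's lemma gives $\cI(b,\Sigma)=\E\Lambda(Z_I)\le1$. Lemma \ref{lem:gauss} therefore applies both to $\Sigma$ and to $\Sigma-\Sigma_I$. It yields
\begin{equation}\label{mass}
\Lambda(x)=\cL_I(b+x),\qquad \cI(x,\Sigma)=\exp\big(\tfrac12x^T\bH^{-1}x\big),\qquad \E\Lambda(Z_I)=1 .
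\end{equation}

\emph{Conclusion.} For any fixed level $L$, dominated convergence shows that $\E(\min\{L,\Lambda\}-\Lambda_\delta)_+(Z_I)\to0$ as $\delta\to0$. Thus \eqref{lower} holds with $\min\{L,\Lambda\}$ in place of $\Lambda_\delta$. Apply it to $A$ and to its complement. The two left-hand sides add up to $\PP(\cU)\le1$. The two right-hand sides add up to $\E\min\{L,\Lambda(Z_I)\}-o(1)$, which tends to one as $N$ and then $L$ tend to infinity. This proves $\PP(\cU)\to1$ and \eqref{tv}. Mutual contiguity follows because $\Lambda(Z_I)$ is positive and has mean one.
\end{proof}

\section{Analysis of the expected Jacobian}\label{sec:det}
This section proves Lemma \ref{lem:det}.

\subsection{From Haar matrices to complex scalars}
Let $O'$ be Haar distributed on $O(n)$, let $a>0$, and let $t\in\mathbb C$ have density $\frac{n+1}\pi(1+|t|^2)^{-n-2}$. We claim that corresponding minors of
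\[
\begin{pmatrix}0&O'\\O'^T&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}at\,\Id_n&0\\0&-a^{-1}\bar t\,\Id_n\end{pmatrix}
\]
have the same expectation.

Take rows $(S_1,S_2)$ and columns $(T_1,T_2)$. The first minor is either zero or $\pm\det O'_{S_1T_2}\det O'_{T_1S_2}$. Changing the sign of one row or column of $O'$ shows that its mean vanishes unless $T_1=S_1$, $T_2=S_2$ and $|S_1|=|S_2|=:k$. In that case it equals $(-1)^k(\det O'_{S_1S_2})^2$. By the Cauchy--Binet formula and permutation invariance, its mean is $(-1)^k/\binom nk$. The second minor has nonzero mean in the same cases, by rotation invariance of $t$. A beta integral gives $\E|t|^{2k}=1/\binom nk$, which proves the claim.

Let $G_e=Y_{2e}^TY_{2e}$, $E_{1e}=Y_e'G_e^{-1/2}$ and $E_{2e}=Y_{2e}G_e^{-1/2}$. Let $E=\diag(E_p)$, and let $E_\perp$ be a block-diagonal orthonormal complement. Under the conditioning,
\[
\cO=E\,\Pi\,E^T+E_\perp\cO'E_\perp^T .
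\]
Here $\Pi$ exchanges $p$ and $\bar p$, and $\cO'$ is built like $\cO$ from independent Haar matrices of sizes $n_e-3$. By the Laplace and Cauchy--Binet expansions, $\cD$ is a linear combination of the minors of $\cO'$. We may therefore apply the claim on each edge. The conditional expectation of $\cD$ equals
\begin{equation}\label{cf}
\E\det\big(\Id-(E\,\Pi\,E^T+\cT E_\perp E_\perp^T)\cA\big),\qquad\cT=\diag(t_p\Id_{n_p}),
\end{equation}
where $t_{1e}=(\gamma_{1e}/\gamma_{2e})^{1/2}t_e$ and $t_{2e}=-(\gamma_{2e}/\gamma_{1e})^{1/2}\bar t_e$. The variables $t_x,t_z$ are independent and have the density above with $n=n_e-3$.

\subsection{Domination}
Conjugate the matrix in \eqref{cf} by $\diag(\sqrt{\gamma_p}\,\Id_{n_p})$, and express its rows in the basis $(E,E_\perp)$. The twelve rows along $E$ have bounded norms. The other rows of port $p$ are a projection of the block row $(\delta_{pq}\Id-t_p\sqrt{\gamma_q/\gamma_p}\,\cA_{pq})_q$. By \eqref{AT}, on $\mathcal G_N$ and for large $N$, their total squared norm is at most
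\[
n_p-2\sqrt N\sigma_p\mathrm{Re}\,t_p+\frac{|t_e|^2}{\gamma_{\bar p}}\sum_q\gamma_q\|\cA_{pq}\|_F^2
\le n_p\big(1+(1-c)|t_e|^2\big)+C\sqrt N|t_e| .
\]
Divide these rows by $(1+|t_e|^2)^{1/2}$ and put $u_e=|t_e|^2/(1+|t_e|^2)$. The resulting matrix $B$ has size $d=2N+2M$ and satisfies $\|B\|_F^2\le d+C-cN(u_x+u_z)$, with new constants. Moreover $|\det B|\le\exp((\|B\|_F^2-d)/2)$.

Undoing the division costs the factor $\prod_e(1+|t_e|^2)^{n_e-3}$. Multiply by the densities of $t_x,t_z$ and integrate over the angles. The integrand of \eqref{cf} is then bounded in absolute value by
\[
CN^2e^{-cN(u_x+u_z)}\,du_x\,du_z .
\]
Hence the region $|t_x|+|t_z|>R/\sqrt N$ is negligible as $N$ and then $R$ tend to infinity.

\subsection{The limit}
Put $t_p=\tau_p/\sqrt N$ with $\tau$ bounded. Since $\cA$ is bounded, expanding the logarithm gives
\[
\det(\Id-\cT\cA)=\exp\big(-\tau^T\sigma-\tfrac12\tau^T\kappa\,\tau+o(1)\big).
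\]
The matrix in \eqref{cf} differs from $\Id-\cT\cA$ by a term of rank at most twelve. By Sylvester's identity, the ratio of the two determinants is $\det(\Id_{12}-\Pi E^T\cA E)+o(1)$. On $\mathcal G_N$,
\[
(E^T\cA E)_{pq}\to(\alpha_p\alpha_q)^{-1/2}\av{\cA_{pq}Y_pY_q^T}.
\]
After conjugation by $\diag(\sqrt{\alpha_p}\,\Id_3)$, we see that the ratio tends to $\det\cR$.

The joint density of $\sqrt N(t_x,t_z)$ tends to a constant multiple of $\exp(\frac12\tau^T\Pi_\alpha\tau)$. It remains to integrate $\exp(-\tau^T\sigma-\frac12\tau^T(\kappa-\Pi_\alpha)\tau)$. The vector $\tau$ is the image of four real coordinates under an invertible complex matrix, and \eqref{AT2} shows that the quadratic form has positive definite real part in these coordinates. This remains true with $\kappa$ replaced by $s\kappa$ for $s\in[0,1]$, which fixes the branch of the square root in the Gaussian formula. Normalizing at $\kappa=0$ and $\sigma=0$, we obtain $\cM(\sigma)$. \qed

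\appendix

\section{Fixed points and their stability}\label{app:stab}
In the appendices, $\se_p\in\R^3$ is the basis vector such that $\xi_p=Y_p\se_p$. Then $\psi_p=Y_p\se_{\bar p}$. For a family $a=(a_p)$ we write $d_p=a_p\cdot\se_p$ and $c_p=a_p\cdot\se_{\bar p}$. At each site,
\begin{equation}\label{dY}
\partial(Y_p\cdot a_p)/\partial\xi_q=d_p\delta_{pq}+c_p\cA_{pq}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:zero}}
The map $(r,v)\mapsto(\hQ_{1e}r+v,\hQ_{2e}r-v)$ is invertible. So when $r^0_{1e}=O_er^0_{2e}$, the equations $\zeta_{1e}=O_e\Psi_{2e}$ and $\Psi_{1e}=O_e\zeta_{2e}$ are equivalent to
\begin{equation}\label{glue}
r_{1e}=O_er_{2e},\qquad v_{1e}=-O_ev_{2e}.
\end{equation}
Together with \eqref{split}, this says that $(r_{1x},v_{1z})$ is a primal-dual solution. If $\hc_{2e}=0$, the equation $\Psi_{1e}=O_e\zeta_{2e}$ reads $\zeta_{2e}=0$. The equation $\psi_{1e}=O_e\xi_{2e}$ then determines $\xi_{2e}$, which appears nowhere else. This gives the bijection.

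Now take two points of a level set, and denote their differences by a dot. The differences satisfy \eqref{glue}, whatever the teacher variables are. By \eqref{split}, $\dot r_{2x}\cdot\dot v_{2x}+\dot r_{2z}\cdot\dot v_{2z}=0$. Hence $\dot r_{1x}\cdot\dot v_{1x}+\dot r_{1z}\cdot\dot v_{1z}=0$. By monotonicity of subdifferentials, each coordinate contributes a nonnegative term, so each term is zero. In each coordinate, the two points of the graph of the subdifferential are thus joined by a horizontal or vertical segment, and this segment lies in the graph. It follows that $\psi$ is affine on the segment between the two points, which therefore lies in the level set. \qed

\subsection{Proof of Lemma \ref{lem:stab}}
Let $o$ be an outer port satisfying (e), and let $o'$ be the other outer port.

\paragraph{The weights.} Let $J_{pq}=\partial r_p/\partial\zeta_q$ and $A_{pq}=\partial\Psi_p/\partial\zeta_q=J_{pq}/\chi_p-\delta_{pq}$. At an outer port, $J_{pp}=\eta_p'/\hQ_p$. At a spectral site with singular value $s$,
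\[
J=\frac1{\hQ_{2x}+s^2\hQ_{2z}}\begin{pmatrix}1&s\\s&s^2\end{pmatrix}.
\]
If $j>M$ only $J_{2x,2x}=1/\hQ_{2x}$ remains, and if $j>N$ only $J_{2z,2z}=0$. In all cases $\sum_qJ_{pq}^2\hQ_q\le J_{pp}$, strictly where $0<\eta_p'<1$. Since $\av{J_{pp}}=\alpha_p\chi_p$, the inequalities
\[
(\mathrm I_p):\qquad\sum_q\av{A_{pq}^2}\gamma_q\le\alpha_p\gamma_{\bar p}
\]
hold for $\gamma=\hQ$, and $(\mathrm I_o)$ is strict. In particular $\hQ_{\bar o}>0$.

We make three small changes in turn, each small enough to preserve the strict inequalities already obtained. Decreasing $\gamma_{\bar o}$ makes $(\mathrm I_{\bar o'})$ strict, because $\av{A_{\bar o'\bar o}^2}>0$. Increasing $\gamma_o$ makes $(\mathrm I_{\bar o})$ strict. Increasing $\gamma_{\bar o'}$ makes $(\mathrm I_{o'})$ strict. All weights are now positive.

Finally, divide $\gamma_p$ by $\hc_p$ whenever $\hc_p>0$. If $\hc_p=0$, column $p$ and row $\bar p$ of $\cA$ vanish, so $\gamma_p$ can be kept. This gives \eqref{AT}. Inequality \eqref{AT2} follows from
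\[
2|\cA_{pq}\cA_{qp}\tau_p\tau_q|\le\cA_{pq}^2|\tau_p|^2\gamma_q/\gamma_p+\cA_{qp}^2|\tau_q|^2\gamma_p/\gamma_q .
\]
Multiply $\kappa-\Pi_\alpha$ on both sides by $\diag(\alpha_p\gamma_{\bar p}/\gamma_p)^{-1/2}$. Then $\Pi_\alpha$ becomes a permutation matrix and $\kappa$ a matrix of norm less than one. So $\kappa-\Pi_\alpha$ is invertible, and so is its $2\times2$ block on either edge.

\paragraph{Invertibility of $\cR$.} Let $\cR a=0$. We work under the limiting site measure. Put $\dot\xi_p=Y_p\cdot a_p$, and let a dot denote the derivative in the direction $\dot\xi$. Let $P$ be the orthogonal projection onto the span of the three components of $Y_p$. By \eqref{ortho}, $\cR a=0$ means that $P\dot\psi_p=Y_p\cdot a_{\bar p}$. We have
\[
\dot r_p=\chi_p(\dot\zeta_p+\dot\Psi_p),\qquad\dot v_p=\chi_p(\hQ_{\bar p}\dot\zeta_p-\hQ_p\dot\Psi_p).
\]
The coefficients of $P\dot r_p$ are therefore the same at $p$ and $\bar p$, and those of $P\dot v_p$ are opposite. The projected parts cancel in the following sum, which leaves
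\[
\sum_p\av{\dot r_p\dot v_p}=-\sum_p\chi_p^2\hQ_p\av{(\dot\Psi_p-P\dot\Psi_p)^2}.
\]
On the left, the two inner terms cancel. At an outer port, $\dot r_p\dot v_p=\eta_p'(1-\eta_p')\dot\zeta_p^2/\hQ_p\ge0$. Both sides thus vanish, and almost everywhere:
\begin{enumerate}[label=(\roman*),nosep]
\item $\dot\xi_p=0$ on $\{0<\eta_p'<1\}$, for each outer port $p$;
\item $\sum_q\cA_{pq}\dot\xi_q=Y_p\cdot a_{\bar p}$, whenever $\hQ_p>0$.
\end{enumerate}
(If $\hc_{\bar p}=0$, then $\dot\psi_p=0$ and $a_{\bar p}=0$, so (ii) is trivial.)

We may differentiate (ii) in $\xi_p$ as if $\cA$ were constant. At inner ports $\cA$ does not depend on $\xi$. At outer ports it is constant on $\{\eta_p'=0\}$ and on $\{\eta_p'=1\}$, while elsewhere $\dot\xi_p$ and $Y_p\cdot a_{\bar p}$ both vanish. This suffices, because a Lipschitz function has zero derivative almost everywhere on its zero set. By \eqref{dY} we get
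\[
d_p\cA_{pp}+\sum_q\cA_{pq}\cA_{qp}c_q=c_{\bar p}+d_{\bar p}\cA_{pp}.
\]
Averaging gives $((\kappa-\Pi_\alpha)c)_p=0$ whenever $\hQ_p>0$.

If all $\hQ_p$ are positive, then $c=0$. Otherwise $\hQ_{\bar o'}=0$. Then \eqref{fixed} forces $\eta'_{o'}=1$ and $\cA_{o'o'}=0$, so $a_{\bar o'}=0$. The two equations on the edge of $o$ then give $c_o=c_{\bar o}=0$. In both cases, $c_o=c_{\bar o'}=0$.

So $\dot\xi_o$ is a linear combination of $r_o^0$ and $\xi_o$. By (i), it vanishes on $\{0<\eta_o'<1,\ r_o^0\ne0\}$. This event has positive probability, and $\xi_o$ has a density given the teacher variables. Hence $a_o=0$. Then $\dot\psi_o=0$, so $a_{\bar o}=0$.

If $\hc_{\bar o'}=0$, we already know that $a_{\bar o'}=0$. Otherwise, (ii) at $\bar o$ reads $\cA_{\bar o\bar o'}\dot\xi_{\bar o'}=0$. Where $s>0$, the first factor is nonzero, and $r^0_{\bar o'},\xi_{\bar o'}$ are independent non-degenerate Gaussians. Since $c_{\bar o'}=0$, this gives $a_{\bar o'}=0$. Finally $\dot\psi_{\bar o'}=0$, so $a_{o'}=0$. \qed

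\section{Proof of Lemma \ref{lem:KR}: the Kac--Rice bound}\label{app:KR}
Let $\mathsf n_\epsilon$ be the density of $\mathcal N(0,\epsilon^2\Id)$. Write $\mathbf g=(\tilde x_0/\sqrt{\rho_x},z_0/\sqrt{\rho_z},\xi)$. Fix $x_0,\omega,U,V$ and the auxiliary vectors. Let $K'$ be the compact set of $\mathbf g$ for which $w\in K$ and $|\cD|\ge1/N$, and put
\[
\mathcal N_\epsilon=\int_{K'}|\cD|\,\mathsf n_\epsilon(\Phi)\,d\mathbf g .
\]
A point where $\xi\mapsto\xi-\cO\psi(\xi)$ has an invertible derivative is isolated in its level set. By Lemma \ref{lem:zero}, it is the only point of that set. Integrate first over $\xi$, using the area formula for Lipschitz maps, then over $z_0$, and then over $\tilde x_0$. This gives $\mathcal N_\epsilon\le1$.

If $\Phi$ has no zero on $K'$, then $\mathcal N_\epsilon\to0$ by compactness. If it has one, then $\cU$ holds and $\hat w\in K$. By the reverse Fatou lemma,
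\begin{equation}\label{KR1}
\PP(\cU,\ \hat w\in K)\ge\limsup_{\epsilon\to0}\E\,\mathcal N_\epsilon .
\end{equation}

Now fix $w\in K$ and average over $U,V$. Below, $o(1)$ refers to $N\to\infty$, and $o_\epsilon(1)$ to $\epsilon\to0$ with $N$ and $K$ fixed. Both are uniform in $w$. Use $|\cD|\one\{|\cD|\ge1/N\}\ge|\cD|-1/N$, restrict to $\|\Phi\|\le1$, and condition on the $O_eY_{2e}$. Since $\det\cR\ne0$ and $\cM$ is bounded below on $\mathcal G_N$, Lemma \ref{lem:det} gives
\begin{equation}\label{KR2}
\E_{U,V}\big[\one_{K'}|\cD|\,\mathsf n_\epsilon(\Phi)\big]\ge(1-o(1))\,|\det\cR|\,\cM(\sigma)\prod_e\E\,\mathsf n_\epsilon(Y_{1e}-O_eY_{2e})-o_\epsilon(1).
\end{equation}

Consider one edge and drop its index. Let $G_k=Y_k^TY_k$. Let $\mathsf v$ be the density of the image of Lebesgue measure on $\R^{n\times3}$ under $Y\mapsto Y^TY$. The matrix $OY_2$ is uniform on the fibre above $G_2$. Hence
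\[
\E\,\mathsf n_\epsilon(Y_1-OY_2)=q_\epsilon(G_2)/\mathsf v(G_2),
\]
where $q_\epsilon$ is the continuous density of $(Y_1+\epsilon\Xi)^T(Y_1+\epsilon\Xi)$ for a standard Gaussian matrix $\Xi$.

For large $N$, $Y_1$ has rank three on $K$, so $Y\mapsto Y^TY$ is a submersion near $Y_1$. Restricting $\Xi$ to a large ball and using local coordinates, we obtain
\[
\epsilon^6q_\epsilon(G_1+\epsilon B)\ge(1-o_\epsilon(1))\,k^{G_1}(B),
\]
uniformly for bounded $B$. Here $k^{G_1}$ is the Gaussian density of $Y_1^T\Xi+\Xi^TY_1$. Its covariance is linear and increasing in $G_1$. On $\mathcal G_N$, $G_1$ lies between $(1-\varrho)n\Id$ and $(1+\varrho)n\Id$ with $\varrho=O(N^{-1/2})$. It follows that $k^{G_1}\ge(1-o(1))k^{(1-\varrho)n\Id}$ everywhere.

Truncate this last density to a ball of mass $1-1/N$, normalize it, and rescale it by $\sqrt N$. This defines an even, compactly supported density $k_{N,e}$, independent of $w$, such that for small $\epsilon$
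\[
q_\epsilon(G_2)\ge(1-o(1))\,N^{-3}\epsilon^{-6}k_{N,e}((\Delta_1-\Delta_2)/\epsilon).
\]
Where the right-hand side is nonzero, $G_1-G_2=O(\epsilon)$. The three vectors of $\mathbf g$ on this edge occupy the three different column positions of $Y_1$ and $Y_2$. Their density under $\QQ$ is therefore $(1+o_\epsilon(1))(2\pi)^{-3n/2}e^{-\tr G_2/2}$. The product of $(2\pi)^{-3n/2}e^{-\tr G_2/2}$ and $\mathsf v(G_2)$ is the Wishart density at $G_2$. By Stirling's formula, the two Wishart densities multiply to $(1+o(1))N^{-6}\mathsf p(S)$.

Insert these estimates in \eqref{KR2} and \eqref{KR1}. This proves the lemma with $k_N=k_{N,x}\otimes k_{N,z}$. \qed

\section{Proof of Lemma \ref{lem:gauss}: Gaussian integrals}\label{app:gauss}

\subsection{A determinant identity}
We regard $\Omega,\Sigma,\bH$ as bilinear forms in $\ell=(B_p,\beta_p)_p$. Define
\[
\bH_0(\ell,\ell')=\sum_p\frac{\alpha_p}2\tr(B_pB'_{\bar p})-\beta^T\Pi_\alpha\beta',\qquad
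\Omega_0(\ell,\ell')=\sum_p\frac{\alpha_p}2\tr(B_pB'_p)+\beta^T\kappa\beta'.
\]
Then $\bH=\bH_0+\Omega_0-\Sigma$. We shall prove that
\begin{equation}\label{susy}
|\det\bH|=(\det\cR)^2\,|\det\bH_0| .
\end{equation}

For $a=(a_p)$, let $W_a$ be the linear form with $B_p=\se_pa_p^T+a_p\se_p^T$ and $\beta_p=-c_p$. By \eqref{dY},
\[
W_a(X)=N^{-1/2}(\xi\cdot u-\mathrm{div}\,u),\qquad\text{where }u_p=Y_pa_p .
\]
In particular $W_a(b_N)=0$. For a standard Gaussian vector $\xi$ and Lipschitz vector fields $u,u'$, the second-order Stein identity \cite{BZ21} states that
\[
\E\big[(\xi\cdot u-\mathrm{div}\,u)(\xi\cdot u'-\mathrm{div}\,u')\big]=\E\big[u\cdot u'+\tr(\nabla u\,\nabla u')\big].
\]
With \eqref{ortho} and \eqref{dY}, it gives
\[
\Sigma(W_a,W_{a'})=\sum_p\alpha_p(a_p\cdot a_p'+d_pd_p')+c^T\kappa c'=\Omega_0(W_a,W_{a'}).
\]
Also $\bH_0(W_a,W_{a'})=\sum_p\alpha_pc_pc'_{\bar p}-c^T\Pi_\alpha c'=0$. Therefore $\bH(W_a,W_{a'})=0$.

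Now let $\ell=(B_p,0)_p$. Gaussian integration by parts gives
\[
\Sigma(W_a,\ell)=\sum_p\alpha_p\se_p^TB_pa_p+\sum_{p,q}\se_{\bar p}^TB_p\av{\cA_{pq}Y_pY_q^T}a_q .
\]
The first sum is $\Omega_0(W_a,\ell)$. Hence
\begin{equation}\label{WB}
\bH_0(W_a,\ell)=\sum_p\alpha_p(B_p\se_{\bar p})\cdot a_{\bar p},\qquad
\bH(W_a,\ell)=\sum_p\alpha_p(B_p\se_{\bar p})\cdot(\cR a)_{\bar p}.
\end{equation}

A basis of linear forms is given by twelve forms $W_a$, the four forms $T_p=\frac12(\Delta_p)_{11}$, and the twelve entries of the vectors $\Delta_p\se_{\bar p}$. By \eqref{WB}, the $W_a$ are orthogonal to the $T_p$ for both $\bH$ and $\bH_0$. Both matrices are thus block anti-triangular in this basis, and their two corner blocks differ by the factor $\cR$.

It remains to compare the middle blocks. Under $\QQ$, the vectors $\tilde x_0$ and $z_0$ are Gaussian and lie on different sites. So both forms vanish on the span of $T_{2x}$ and $T_{1z}$. For both forms, the pairs $(T_{2x},T_{1x})$, $(T_{1z},T_{1x})$ and $(T_{1z},T_{2z})$ have values $1/2$, $0$ and $\alpha/2$. Both middle blocks therefore have determinant $(\alpha/4)^2$. This proves \eqref{susy}, and $\bH$ is invertible by Lemma \ref{lem:stab}.

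Let $\mathcal W$ be the span of the $W_a$, $T_{2x}$ and $T_{1z}$. It has dimension $14$ and $\bH$ vanishes on it, so it equals its own $\bH$-orthogonal complement. Every $\ell\in\mathcal W$ satisfies $\ell(b_N)=0$. Hence $\bH^{-1}b_N\in\mathcal W$, and $b_N^T\bH^{-1}b_N=0$.

\subsection{Evaluation of $\cI$}
Let $\mathsf C$ be the covariance of $\mathsf p$. Then $|\det\bH_0|=(\det\mathsf C)^2|\det\Pi_\alpha|$. The coordinates $(S,\Gamma X,\sigma)$ preserve volume, and in them $\Omega=\diag(\mathsf C,0,\kappa-\Pi_\alpha)$. Put $\Omega_\epsilon=\diag(\mathsf C,-\epsilon^2\Id,\kappa-\Pi_\alpha)$. By \eqref{susy},
\[
\varpi(X)\,\mathsf n_\epsilon(\Gamma X)=\Big|\frac{\det\bH}{\det\Omega_\epsilon}\Big|^{1/2}\exp\Big(\frac12X^T\Omega_\epsilon^{-1}X\Big).
\]

Let $Z\sim\mathcal N(x,\Sigma')$. Whether $\E[\varpi(Z)\mid\Gamma Z=u]$ is finite depends only on the positive definiteness of one quadratic form, and not on $x$ or $u$. When it is finite, its product with the density of $\Gamma Z$ at $u$ is the exponential of a polynomial of degree at most two in $u$. Hence $\E[\varpi(Z)\mathsf n_\epsilon(\Gamma Z)]$ is finite for small $\epsilon$ and tends to $\cI(x,\Sigma')$. Being a finite Gaussian integral, it equals
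\[
\Big|\frac{\det\bH}{\det(\Omega_\epsilon-\Sigma')}\Big|^{1/2}\exp\Big(\frac12x^T(\Omega_\epsilon-\Sigma')^{-1}x\Big).
\]
The limit at $x=0$ is finite, so $\det(\Omega-\Sigma')\ne0$. Letting $\epsilon\to0$ concludes the proof. \qed

\section{Proof of Lemma \ref{lem:LLT}: the local limit}\label{app:LLT}
Up to a deterministic shift, $\sqrt N\,\Gamma X_J$ is a sum of independent site contributions $(\mathsf t,\mathsf s)\in\R^2\times\R^{10}$. Here $\mathsf t$ collects the two $(1,1)$ entries and does not depend on $\xi$. Call the \emph{type} of a site the map from its $\xi$-variables to its rows of the $Y_p$. It is determined by the other variables of the site and by its singular value. Types are uniformly Lipschitz, and we give them the topology of locally uniform convergence. Constants below may depend on $\delta$.

\paragraph{The derivatives of $\mathsf s$ span $\R^{10}$.} Consider a linear form in $\mathsf s$ whose $\xi$-derivatives vanish almost everywhere, under the limiting site measure of the block. It corresponds to $\ell=(B_p,0)_p$ with $B_{2e}=-B_{1e}$ and $(B_p)_{11}=0$. We show that $\ell=0$.

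Suppose first that the block contains penalty sites. We have $\Omega(W_a,\ell)=0$ by \eqref{defH}, and $\Sigma(W_a,\ell)=0$ by integration by parts. Since $\cR$ is onto, \eqref{WB} gives $B_p\se_{\bar p}=0$ for all $p$. Thus the last two columns of each $B_p$ vanish, and $\ell=0$.

Otherwise the loss is non-conic. Then $\hc_{2z}>0$, since $\Psi_{1z}=0$ would make the graph of $\partial g$ a line. For fixed $(z_0,\omega)$, the pair $(\xi_{1z},\psi_{1z})$ is an invertible affine function of $(r_{1z},v_{1z})$. The quadratic form of $B_{1z}$ is constant along the graph of $\partial g$, and $z_0\ne0$ almost surely. This forces $B_{1z}=0$. At a spectral site with $s>0$, the pair $(\psi_{2x},\xi_{2x})$ is an invertible affine function of $(\xi_{2x},\xi_{2z})$. Hence $B_{2x}=0$ as well.

\paragraph{Groups with a smooth component.} We can therefore choose ten types in the support of the limiting law of types, with the following property. For each there is a point and a $\xi$-coordinate such that the ten corresponding partial derivatives of $\mathsf s$ exist and form a basis. Vary these ten coordinates and add the contributions. This defines a map $\Theta:\R^{10}\to\R^{10}$ with an invertible derivative at the base point.

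By Brouwer's theorem, there are a small ball around that point and $\epsilon_0>0$ such that every continuous map within $\epsilon_0$ of $\Theta$ on the ball covers one fixed ball $\mathcal B$. A $C$-Lipschitz map enlarges volumes by at most $C^{10}$. So for such a map with bounded Lipschitz constant, the image of the Gaussian measure dominates a constant multiple of Lebesgue measure on $\mathcal B$.

Each neighbourhood of a chosen type is hit, with probability bounded below, by a positive fraction of the sites of $J$. We can thus form $cN$ disjoint groups, each made of ten such sites, one extra loss site and one extra spectral site with $j\le N$. In a group, consider the event on which:
\begin{itemize}[nosep]
\item the ten types, and the $\xi$-coordinates of these sites that are not varied, are close to the chosen values;
\item the contribution $\mathsf s$ of the extra loss site lies in a fixed small ball of positive probability;
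\item each variable of the extra spectral site lies in a fixed short interval.
\end{itemize}
This event is a product over sites, has probability at least $c$, and does not involve the ten varied coordinates. Let $\mu$ be the law of the sum of the $\mathsf t$, restricted to this event. The law of the group sum then dominates $\mu\otimes c\,\mathrm{Leb}_{\mathcal B'}$, for a translate $\mathcal B'$ of $\mathcal B$.

The measure $\mu$ is a convolution. The variables $z_0^2$ and $\tilde x_0^2$ of the two extra sites contribute factors with fixed one-dimensional densities, along the directions $(0,1)$ and $(1/\rho_x,s^2/\rho_z)$. These directions form a basis of $\R^2$, uniformly for bounded $s$. Translation is continuous in $L^1$. Hence, after decreasing $c$, the law of a group sum and its translate by $u$ share a mass at least $c$ whenever $|u|\le c$.

\paragraph{Conclusion.} We use Mineka's coupling \cite{Lin92}. For such a $u$, each group sum can be written as $Z'+\varepsilon\beta u$. Here $\varepsilon\in\{0,1\}$ has mean at least $c$, and $\beta$ is a fair Bernoulli variable independent of $(Z',\varepsilon)$. A symmetric binomial law with $k\ge1$ trials is within $C/\sqrt k$ of its unit translate. So translating $\sqrt N\,\Gamma X_J$ by $u$ changes its law by at most $C/\sqrt N$. Iterating, we find
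\[
d_{TV}(\Gamma X_J,\ \Gamma X_J+u)\le C(|u|+N^{-1/2})\qquad\text{for all }u\in\R^{12}.
\]
By Lindeberg's theorem, $\Gamma X_J$ has a Gaussian weak limit. The limit inherits this bound, so it is non-degenerate. Adding an independent $\mathcal N(0,\epsilon^2\Id)$ vector changes both laws by at most $C\epsilon+o(1)$, and turns weak convergence into convergence in total variation. Let $\epsilon\to0$. \qed

\section{Proofs of Theorem \ref{th:clt} and of the corollaries}\label{app:cor}
We again pass to a subsequence along which $b_N\to b$.

\paragraph{Theorem \ref{th:clt}.} Let $I$ have $\theta_x=\theta_z=\theta<1$, and let $\hat T_I$ and $T_I$ be the contributions of $I$ to $\hat T$ and $T$. Under $\QQ$, the pair $(T_I,X_I)$ converges to a Gaussian pair $(T_\infty,Z_I)$, with $\mathrm{Var}\,T_\infty=\theta\nu_\phi$ and $\mathrm{Cov}(Z_I,T_\infty)=\theta C_\phi$. By Theorem \ref{th:tv}, $\hat T_I$ converges to the law of $T_\infty$ tilted by $\Lambda(Z_I)$. By \eqref{mass}, this law has Laplace transform
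\[
\E\big[e^{\tau T_\infty}\Lambda(Z_I)\big]=e^{\tau^2\theta\nu_\phi/2}\,\cI(b+\tau\theta C_\phi,\Sigma).
\]
Since $b^T\bH^{-1}b=0$, we obtain
\begin{equation}\label{partial}
\hat T_I\longrightarrow\mathcal N\big(\theta\,C_\phi^T\bH^{-1}b,\ \theta\nu_\phi+\theta^2C_\phi^T\bH^{-1}C_\phi\big).
\end{equation}
For $\theta>0$, the same formula applies to $\hat T-\hat T_I$ with $1-\theta$ in place of $\theta$. That limit tends to zero as $\theta\to1$, and the theorem follows. \qed

\paragraph{Corollary \ref{cor:chaos}.} If $|I|=o(N)$, then $\Sigma_I=0$, $X_I\to0$ in probability and $\cL_I(b_N)=1$. The first claim follows from \eqref{tv}.

For the second, take $\phi_x=r_{1x}v_{1x}$ and $\phi_z=r_{1z}v_{1z}$. Since $\hat x\cdot\hat v+\hat z\cdot\hat u=0$, the statistic $\hat T$ is deterministic on $\cU$. Theorem \ref{th:clt} then forces
\[
C_\phi^T\bH^{-1}C_\phi=-\nu_\phi,\qquad\E_\QQ\phi_x+\alpha\E_\QQ\phi_z=0 .
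\]
By \eqref{partial}, $\hat T_I$ has limiting variance $\theta(1-\theta)\nu_\phi$, whereas $T_I$ has limiting variance $\theta\nu_\phi$. It remains to check that $\nu_\phi>0$.

If $\nu_\phi=0$, the product $rv$ is constant along the graphs of $\partial f$ and $\partial g$. A nondecreasing curve cannot lie on a hyperbola $rv=k$ with $k>0$. Both constants are therefore nonpositive, and the second identity above makes them zero. Then $\eta_p'\in\{0,1\}$ almost everywhere at both outer ports, which contradicts (e). \qed

\paragraph{Corollary \ref{cor:max}.} Let $I$ consist of $\lfloor\theta N\rfloor$ penalty sites with $\theta\in(0,1)$, and let $A=\{\max_{i\in I}|\xi_{1x,i}|\le a_N\}$. Then $\QQ(A)\to e^{-\theta t}$. Given $A$, the sites are still i.i.d. Each is conditioned on an event of probability $1-O(1/N)$. By the Cauchy--Schwarz inequality, the means of the summands of $\sqrt NX_I$ move by $o(N^{-1/2})$, and their covariances by $o(1)$. Thus $X_I$ has the same limit given $A$.

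Equations \eqref{tv} and \eqref{mass} now give $\PP(\hat w_I\in A)\to e^{-\theta t}$. By the same argument, one of the remaining coordinates exceeds $a_N$ in absolute value with limiting probability $1-e^{-(1-\theta)t}$. Let $\theta\to1$. \qed

\end{document}
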